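# Instrumental Variable Identification of Counterfactuals in Bijective Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of counterfactuals when the treatment is confounded, an instrument is available, and the outcome is a vector in $\mathbb R^d$. We assume only that, at each treatment level, the outcome is a smooth bijective function of the noise. Earlier instrumental variable results also impose some form of monotonicity. We show that this is unnecessary, and we determine to within one value how rich the instrument must be. With $k$ treatments besides the control and an instrument with $n+1$ values, generic models are globally identified if $n>kd$ and are not identified if $n<kd$. We also derive an observable criterion for identification from the relative densities across instrument values. For instruments that affect only participation, it shows that $n=d+1$ can identify any number of treatments, even a continuum. The variation may come from a single instrument with many values or from a binary instrument used in several domains.

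## 1 Introduction

Many causal questions concern the outcome that a given unit would have had under another treatment. They have a definite answer in a structural model $Y=f(X,E)$ whose noise $E$ can be recovered from the treatment $X$ and the outcome $Y$. Such an $f$ is called a bijective generation mechanism (BGM) (Nasr-Esfahany et al., 2023). When units choose their own treatment, $X$ depends on $E$, and the usual remedy is an instrument, which moves $X$ but is independent of $E$. For a scalar outcome, a continuous bijection is monotone and the problem can be studied one quantile at a time. Vector outcomes have no such order, and their counterfactuals are not identified even by a single randomized trial (Nasr-Esfahany and Kiciman, 2023). This raises two questions. Can an instrument identify a general BGM, and how many values must it take?

Chernozhukov and Hansen (2005) treated the scalar monotone model under rank conditions, which require at least as many instrument values as treatment levels. Vuong and Xu (2017) recovered the counterfactual map for a binary treatment by matching differences of distributions across instrument values. The instrumental variable theorem of Nasr-Esfahany et al. (2023) is also scalar and monotone. Smaller instruments can suffice if selection is restricted (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Gunsilius, 2023) or if covariates supplement the instrument (Caetano and Escanciano, 2021; Feng, 2024). For vector outcomes, Kono (2024) proved local identification when the mechanisms are gradients of convex functions. Braun et al. (2025) and De Sousa Ribeiro et al. (2025) work with monotone classes of flows. General diffeomorphisms have been handled with observed covariates in place of an instrument. Nasr-Esfahany et al. (2023) gave a sufficient variability condition, and Braun et al. (2026) adapted it to discrete treatments and described what is lost when it fails. For a binary treatment our problem takes a form close to theirs, since one map must preserve several signed densities. With more treatments, the instrument constrains only a sum over several unknown maps. To our knowledge, the two questions above have remained open in this setting.

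Our starting point comes from causal discovery. Jalaldoust et al. (2025) stack the densities of a variable across domains and normalize the resulting vector. This *density-vectorization* cancels the Jacobian of any mechanism shared by the domains, so its distribution is unchanged by the mechanism. They use this fact to test parent sets in the absence of confounding. The vector is the posterior of Blackwell (1953), and Xi et al. (2024) use a similar quantity to align unpaired samples. We apply it across instrument values, in the presence of confounding.

### Contribution

We first prove an identity that expresses, in terms of observables, how much the vectorizations of a unit's potential outcomes differ. It gives a criterion for global identification that does not depend on the number of treatments (Theorem 1). We then find the order condition for unrestricted selection: identification is generic above $n=kd$ and generically fails below it (Theorem 2). For $k\ge2$, the failure extends to the distribution of the untreated outcome. For a binary treatment and $d\ge2$ we also settle the boundary case.

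Section 2 fixes notation and Section 3 states the results. Section 4 turns them into a procedure, and Section 5 gives examples and limitations. All proofs are in the appendix.

## 2 Preliminaries

The treatment $X$ takes values in $\{0,1,\dots,k\}$, where $0$ is the control and $k\ge1$. The noise $E$ and the outcome $Y=f(X,E)$ take values in $\mathbb R^d$. We write $f_x=f(x,\cdot)$.

There are $D\ge1$ domains. In domain $w$, the instrument takes the values $z=0,\dots,n_w$. A pair $i=(w,z)$ is called an *environment*, and there are $m$ of them. The number of *contrasts* is
$$n=\sum_w n_w=m-D,$$
and we assume $n\ge1$. Thus $n$ contrasts can come from one instrument with $n+1$ values or from a binary instrument in $n$ domains. The contrast map $C:\mathbb R^m\to\mathbb R^n$ is
$$(Cv)^{(w,z)}=v^{(w,z)}-v^{(w,0)},\qquad 1\le z\le n_w .$$

We observe the law of $(X,Y)$ in each environment, and collect the densities in the vector $p_x(y)=(p^i_{X,Y}(x,y))_i\in\mathbb R^m$.

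Smooth means $C^\infty$, diffeomorphisms are smooth, and $|\cdot|$ is the Euclidean norm. The pullback of a scalar or vector-valued density $a$ by a diffeomorphism $h$ is
$$h^*a=(a\circ h)\,|\det Dh| .$$
The $s$-jet of a function at a point is its Taylor polynomial of order $s$ there.

## 3 Identification Result

A *model* consists of mechanisms, noise densities and selection probabilities that satisfy the following assumptions.

**Assumption 1 (BGM).** Each $f_x$ is a diffeomorphism of $\mathbb R^d$ and is the same in all environments.

**Assumption 2 (Instrument).** In environment $i=(w,z)$, the noise has a density $\nu_w$ that does not depend on $z$. The densities $\nu_w$ and the selection probabilities $\sigma^i_x(e)=\mathbb P^i(X=x\mid E=e)$ are smooth and positive.

**Definition 1.** A model is *identified* if every model with the same observed laws has the same counterfactual maps $f_{x'}\circ f_x^{-1}$.

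This is a global notion. The competing model need not be close to the true one, and it need not satisfy any further hypothesis that we place on the true one.

**Definition 2.** A *tilt of degree $N$* replaces the selection probabilities by
$$\frac{\sigma^i_x(e)\exp \ell^i_x(e)}{\sum_{x'}\sigma^i_{x'}(e)\exp \ell^i_{x'}(e)},$$
where the $\ell^i_x$ are polynomials of degree at most $N$. A property is *generic* if there is an $N_0=N_0(d,k,n)$ such that, for every model and every $N\ge N_0$, Lebesgue-almost every tilt of degree $N$ has the property.

This is a concrete form of prevalence (Hunt et al., 1992). In particular, a generic property holds for almost all multinomial logit selection rules with polynomial indices of high enough degree, whatever the mechanisms and the noise densities are.

### 3.1 Necessary Conditions Implied by the Instrument

Put $q_x=(\nu_w\sigma_x^i)_i$ and $a_x=Cq_x$. The change of variables formula and Assumption 2 give
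$$q_x=f_x^*p_x,\qquad \sum_{x=0}^k a_x=0. \tag{1}$$

**Proposition 1.** *A model is identified if and only if the only diffeomorphisms $h_1,\dots,h_k$ of $\mathbb R^d$ that satisfy*
$$\sum_{x=1}^k h_x^*a_x=\sum_{x=1}^k a_x \tag{2}$$
*are $h_1=\dots=h_k=\mathrm{id}$.*

The unknown Jacobians in (1) can be removed by normalization.

**Definition 3.** The *density-vectorization* at treatment $x$ is $\Phi_x=p_x/\|p_x\|_1$. Let $\varepsilon_0=-1$ and $\varepsilon_x=1$ for $x\ge1$. The *contrast direction* and the *gap* are
$$\Lambda_x(y)=\varepsilon_x\frac{C\Phi_x(y)}{|C\Phi_x(y)|},\qquad G=\sum_{x=0}^k\varepsilon_x\int|Cp_x(y)|\,dy .$$
Where $C\Phi_x=0$, we let $\Lambda_x$ be a fixed unit vector.

All three objects are determined by the observed laws.

**Proposition 2.** *In every model,*
$$\sum_{x=1}^k\int\big|\Lambda_x(y)-\Lambda_0\big(f_0(f_x^{-1}(y))\big)\big|^2\,|Cp_x(y)|\,dy=2G. \tag{3}$$

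In words, we never see a unit both treated and untreated, but we do see the weighted mean squared distance between the contrast directions of its two outcomes. In particular, $G\ge0$ is a testable implication of the assumptions. The case of equality gives our first main result.

**Theorem 1.** *Suppose that $G=0$, that no $C\Phi_x$ has a zero, and that $\Lambda_0$ is injective. Then the model is identified, and*
$$f_0\circ f_x^{-1}=\Lambda_0^{-1}\circ\Lambda_x,\qquad x=1,\dots,k .$$

### 3.2 Participation Instruments

**Definition 4.** A *participation model* is one in which $\sigma^i_x(e)=s^i(e)\pi_x(e)$ for $x\ge1$, where $\sum_{x\ge1}\pi_x=1$.

Here the environment affects whether a unit is treated. The choice among the treatments may depend on the noise in any way, but it does not depend on the environment.

**Corollary 1.** *In a participation model, let $a=C(\nu_ws^i)_i$. If $a$ has no zero and $a/|a|$ is injective, then the model is identified.*

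Section 5 gives examples with $n=d+1$ for every $k$ and $d$. For $k\ge2$ this number cannot be lowered.

**Proposition 3.**

*(a) If $n<d$, no model is identified.*

*(b) If $n=d$ and $k\ge2$, no participation model is identified.*

### 3.3 Unrestricted Selection

System (2) has $n$ equations and $kd$ unknown functions. Corollary 1 shows that this count can be misleading for particular models. Our second main result shows that it is correct for generic ones.

**Theorem 2.**

*(a) If $n>kd$, a generic model is identified.*

*(b) If $n<kd$, a generic model is not identified. If moreover $k\ge2$, some model with the same observed laws gives the untreated outcome $f_0(E)$ a different law in the first domain.*

*(c) If $k=1$ and $n=d\ge2$, identification is not generic.*

Thus, for a binary treatment and $d\ge2$, generic identification in a single domain takes exactly $d+2$ instrument values. For larger $k$, a generic model can need far more contrasts than a participation model. The reason appears in the proof of (b). The identity behind Theorem 1 comes from a nonconstant solution $\lambda=a/|a|$ of the equations $\sum_ja_x^j\nabla\lambda_j=0$. For generic models with $k\ge2$ and $n<kd$, these equations have no such solution.

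With somewhat more contrasts, the counterfactuals can be found point by point. Call $(y_0,\dots,y_k)$ *balanced* if
$$\sum_{x=0}^k c_x\,C\Phi_x(y_x)=0\quad\text{for some }c_0,\dots,c_k>0 .$$
In a single domain, this says that the center of the simplex is a convex combination of the $\Phi_x(y_x)$ with positive weights.

**Proposition 4.** *Every tuple $(f_0(e),\dots,f_k(e))$ is balanced. If $n\ge(k+1)(d+1)$, then generically there are no other balanced tuples, and one can take $N_0=1$.*

### 3.4 Continuous Case

Corollary 1 needs neither smoothness nor finitely many treatments. In this subsection, $X$ takes values in a standard Borel space containing $0$. A mechanism is any jointly measurable $f$ for which each $f_x$ is a bijection of $\mathbb R^d$. Given $E=e$, a unit in environment $i$ is untreated with probability $1-s^i(e)$. Otherwise it draws a nonzero treatment from a kernel $\pi(dx\mid e)$.

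**Proposition 5.** *Suppose that $a=C(\nu_ws^i)_i$ has no zero and that $a/|a|$ is injective. Let $\tilde f$ be a mechanism that produces the same observed laws, with arbitrary selection and with a noise law that depends only on the domain. Then, in every environment,*
$$\tilde f_0(\tilde f_X^{-1}(Y))=f_0(f_X^{-1}(Y))\quad\text{almost surely.}$$

## 4 Algorithm

### 4.1 Obtaining $\Phi_x$ and $G$

Pool the environments with equal weights, and let $\bar{\mathbb E}$ denote expectation in the pool. By Bayes' rule, $\Phi_x(y)$ is the conditional distribution of the environment label given $(X,Y)=(x,y)$. It is therefore the target of a probabilistic classifier. Since $\|p_x\|_1$ is $m$ times the pooled density,
$$G=m\,\bar{\mathbb E}\big[\varepsilon_X\,|C\Phi_X(Y)|\big].$$

### 4.2 Inference

If $G<0$, the assumptions are rejected. Otherwise there are two ways to match outcomes.

**Direction matching.** For a unit observed at $(x,y)$, return the $y_0$ that solves $\Lambda_0(y_0)=\Lambda_x(y)$. This is its untreated outcome under the hypotheses of Theorem 1. When $G>0$, identity (3) gives the weighted mean squared error in this equation at the true counterfactual.

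**Balancing.** Return the balanced tuple with $y_x=y$. Under Proposition 4, it is unique and lists all potential outcomes of the unit.

## 5 Examples

In each example, the mechanisms, the number of treatments and the functions $\pi_x$ are arbitrary, and Corollary 1 applies.

### 5.1 A Binary Instrument in Several Domains

Take $d+1$ domains with $\nu_w=\mathcal N(\mu_w,I)$, where the means are affinely independent. Let a binary encouragement raise the participation probability from $s^0(e)$ to $s^1(e)>s^0(e)$ in every domain. Then $a=(s^1-s^0)(\nu_w)_w$, which is a positive multiple of the density-vectorization of $E$ across the domains. Its direction determines the numbers $(\mu_w-\mu_1)\cdot e$, and hence $e$.

### 5.2 A Single Domain

Let $s^0=1/3$, and let $(3s^z-1)_{z=1}^{d+1}$ be the softmax of $(e_1,\dots,e_d,0)$. Then $a/|a|$ is injective, so $d+2$ instrument values suffice.

For $d=1$, one can also take the logistic rule $s^z(e)=A_zt/(1+A_zt)$, where $t=\exp(e)$ and $0<A_0<A_1<A_2$. The ratio $a^1/a^2$ is a positive constant times $(1+A_2t)/(1+A_1t)$, which is strictly increasing. Three instrument values therefore identify any number of treatments. The matrix $(\sigma^z_x(e))$ has rank two here, so the classical full-rank condition fails whenever $k\ge2$.

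### 5.3 Limitations

Our results concern population distributions, and we report no finite-sample analysis or experiments. We decide the boundary case $n=kd$ only for $k=1$ and $d\ge2$. In the other cases, the least $n$ that gives generic identification is either $kd$ or $kd+1$. Theorem 2 uses derivatives of high order and says nothing about the stability of the solution. Finally, bijectivity is a strong assumption: it makes each potential outcome a function of any other.

## 6 Conclusion

An instrument can identify the counterfactuals of a vector outcome without any monotonicity of the mechanism. Under unrestricted selection, the generic threshold is $kd$ contrasts. When the instrument affects only participation, $d+1$ contrasts can identify any number of treatments, and the density-vectorization both certifies this and yields the counterfactual map. The remaining boundary cases and the rates of estimation are left open.

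## Appendix

We write $\eta\in\mathbb R^P$ for the coefficients of a tilt. We repeatedly use the fact that a smooth image in $\mathbb R^P$ of a manifold of dimension less than $P$ is Lebesgue null.

### Proof of Proposition 1

Consider a second model with the same observed laws. Reparametrizing its noise by a diffeomorphism changes neither its observed laws nor its counterfactual maps, so we may assume $\tilde f_0=f_0$. Put $h_x=f_x^{-1}\circ\tilde f_x$. The counterfactual maps of the two models agree exactly when every $h_x$ is the identity. By (1), $\tilde q_x=\tilde f_x^*p_x=h_x^*q_x$. The second identity in (1), applied to both models, then gives (2).

Conversely, let $h_1,\dots,h_k$ solve (2), and put $h_0=\mathrm{id}$. Define
$$\tilde f_x=f_x\circ h_x,\qquad \tilde\nu_w=\sum_{x=0}^k h_x^*q_x^{(w,z)},\qquad \tilde\sigma_x^i=\frac{h_x^*q^i_x}{\tilde\nu_w}. \tag{4}$$
By (1) and (2), $\tilde\nu_w$ does not depend on $z$. It is smooth and positive, and it integrates to one because pullbacks preserve integrals. So (4) defines a model. It satisfies $\tilde q_x=\tilde f_x^*p_x$, and therefore has the same observed laws. ∎

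### Proof of Proposition 2

By (1), $a_x=f_x^*(Cp_x)$. The Jacobian factor is a positive scalar, so
$$|a_x|=f_x^*|Cp_x|,\qquad a_x=\varepsilon_x|a_x|\,(\Lambda_x\circ f_x).$$
Substitute $y=f_x(e)$ in (3) and expand the square. The left side becomes
$$2\sum_{x=1}^k\int\big(|a_x|-a_x\cdot(\Lambda_0\circ f_0)\big)\,de .$$
Since $\sum_{x\ge1}a_x=-a_0=|a_0|(\Lambda_0\circ f_0)$, this equals $2\sum_{x\ge1}\int|a_x|-2\int|a_0|=2G$. ∎

### Proof of Theorem 1 and Corollary 1

Apply (3) to any model with the given observed laws. The integrands are continuous and the weights $|Cp_x|$ are positive. Hence $G=0$ gives $\Lambda_x=\Lambda_0\circ f_0\circ f_x^{-1}$ everywhere. Since $\Lambda_0$ is injective, this determines each $f_0\circ f_x^{-1}$, and hence all counterfactual maps.

In a participation model, $a_0=-a$ and $a_x=\pi_xa$ with $\pi_x>0$. Thus $G=\int(\sum_{x\ge1}\pi_x-1)|a|=0$. Moreover, no $C\Phi_x$ has a zero, and $\Lambda_0\circ f_0=a/|a|$ is injective. So Theorem 1 applies. ∎

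### Proof of Proposition 3

We construct nontrivial solutions of (2) that equal the identity outside a compact subset of a coordinate chart. In the chart, densities are represented by their pullbacks.

If $a_1\equiv0$, any $h_1$ works. Otherwise, after reordering the contrasts, there is an open set on which $a_1=\rho\,(1,\phi)$, where $\rho$ has no zero and $\phi$ takes values in $\mathbb R^{n-1}$. On a smaller open set, $\phi$ has constant rank, which is at most $n-1$.

(a) The rank is at most $d-2$. By the constant rank theorem, there are coordinates $t$, centered at the origin, in which $\phi$ does not depend on $t_1$ or $t_2$. Write again $a_1=\rho\,(1,\phi)$ in these coordinates, and replace $t_1$ by $\int_0^{t_1}|\rho|\,dt_1$. Then $a_1=\pm(1,\phi(t_3,\dots,t_d))$.

As in Hyvärinen and Pajunen (1999), let $h_1$ rotate $(t_1,t_2)$ by the angle $\chi(|t|^2)$, where $\chi$ is a nonzero bump function supported near $0$. This map preserves volume and fixes $t_3,\dots,t_d$, so $h_1^*a_1=a_1$. Take the other $h_x$ to be the identity.

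(b) The rank is at most $d-1$, so there is a coordinate box in which $\phi$ does not depend on $t_1$. In a participation model, $a_2$ is a positive multiple of $a_1$. Hence $a_x=\rho_x(1,\phi)$ for $x=1,2$, where $\rho_x$ has no zero. Let $R_x$ be a primitive of $\rho_x$ in $t_1$. Let $\chi\neq0$ be a bump function in the box with small $C^1$ norm. The equations
$$R_1\circ h_1=R_1+\chi,\qquad R_2\circ h_2=R_2-\chi$$
define diffeomorphisms $h_1,h_2$ that change only $t_1$. Differentiating in $t_1$ gives $h_1^*\rho_1=\rho_1+\partial_1\chi$ and $h_2^*\rho_2=\rho_2-\partial_1\chi$. Both maps preserve $\phi$, so (2) holds with the other $h_x$ equal to the identity. ∎

### Proof of Theorem 2(a)

We use a dimension count of the kind found in multijet transversality (Golubitsky and Guillemin, 1973). Put $s=2kd^2$ and $N_0=(k+1)(s+1)$. Since $n\ge kd+1$,
$$n\binom{s+d}{d}-kd\binom{s+1+d}{d}\ \ge\ \binom{s+d}{d}\Big(1-\frac{kd^2}{s+1}\Big)>\frac{s+1}{2}>d. \tag{5}$$

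Suppose that the model tilted by $\eta$ is not identified. By Proposition 1 and (1), there are diffeomorphisms $h_0=\mathrm{id},h_1,\dots,h_k$, not all equal, with $\sum_{x=0}^kh_x^*a_x=0$.

Choose a point $v$ at which the number $r$ of distinct values among the $h_x(v)$ is largest. Then $2\le r\le k+1$. Near $v$, distinct values stay distinct by continuity, and equal values stay equal by maximality. The treatments therefore split into classes $S_1\ni0,S_2,\dots,S_r$, on which the $h_x$ agree near $v$ with maps $g_1=\mathrm{id},g_2,\dots,g_r$. Writing $a_S=\sum_{x\in S}a_x$, we have
$$a_{S_1}+\sum_{t=2}^r g_t^*a_{S_t}=0\quad\text{near }v. \tag{6}$$

Fix the partition. Let $\mathcal J$ be the manifold of points $v$ together with $(s+1)$-jets at $v$ of local diffeomorphisms $g_2,\dots,g_r$, such that $v,g_2(v),\dots,g_r(v)$ are distinct. Then
$$\dim\mathcal J\le d+kd\binom{s+1+d}{d}.$$
The $s$-jet at $v$ of the left side of (6) defines a smooth map $F$ from $\mathbb R^P\times\mathcal J$ to a vector space of dimension $n\binom{s+d}{d}$.

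*Claim: $F$ is a submersion.* For each $t\ge2$, take an affine function that vanishes at $g_t(v)$ but not at $v$. Multiply the $(s+1)$-th powers of these functions by a polynomial of degree at most $s$. This gives polynomials $\gamma$ of degree at most $N_0$ with zero $s$-jet at each $g_t(v)$, $t\ge 2$, and with any prescribed $s$-jet at $v$.

Fix $i=(w,z)$ with $z\ge1$, and vary $\ell_0^i$ in the direction $\gamma$. The jets of the terms with $t\ge2$ in (6) do not change. Only component $i$ of $a_{S_1}$ changes, and its derivative is
$$\nu_w\,\sigma_0^i\Big(1-\sum_{x\in S_1}\sigma^i_x\Big)\gamma ,$$
where $\sigma$ denotes the tilted probabilities. The factor in front of $\gamma$ is positive because $S_1$ is a proper subset. So this derivative can have any $s$-jet at $v$, which proves the claim.

By (5), $F^{-1}(0)$ is empty or is a manifold of dimension less than $P$. Its projection to $\mathbb R^P$ is null. There are finitely many partitions, and every unidentified tilt lies in one of these projections. ∎

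### Proof of Theorem 2(b)

For $k=1$, the statement follows from Proposition 3(a). Let $k\ge2$. We follow the strategy of Gromov (1986, Section 2.3): we solve the linearization of (2) by a differential operator and then apply the Nash–Moser theorem. Our linearization is in divergence form and is never onto, so his result on generic underdetermined operators does not apply directly. Lemma 1 takes its place.

For an $r\times k$ array $b=(b^j_x)$ and vector fields $V_1,\dots,V_k$, put
$$(L_bV)^j=\sum_{x=1}^k\operatorname{div}(b_x^jV_x),\qquad j=1,\dots,r .$$
The formal adjoint is $(L_b^*\lambda)_x=-\sum_jb_x^j\nabla\lambda_j$. Treat all derivatives $\partial^\alpha b_x^j$ as independent indeterminates, and let $\mathbb K$ be the field of real rational functions in them. Let $\mathcal D=\mathbb K[\partial_1,\dots,\partial_d]$ be the ring of linear differential operators over $\mathbb K$.

**Lemma 1.** *Let $k\ge2$.*

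*(i) If $r<kd$, there is a matrix $Q_b$ over $\mathcal D$ such that $L_bQ_bW=(\operatorname{div}W^j)_{j\le r}$ for all $r$-tuples $W$ of vector fields.*

*(ii) If $r\le kd$, there are a column $S_b$ over $\mathcal D$ and a nonzero $T_b\in\mathcal D$ such that $L_bS_b=(0,\dots,0,T_b)^\top$.*

*Proof.* We use the differential transcendence degree, written $\operatorname{dtd}$, of an extension of differential fields of characteristic zero (Kolchin, 1973, Chapter II). It is the largest number of elements whose derivatives of all orders are algebraically independent over the base field. It is additive in towers and is at most the number of differential generators. It is zero if every generator satisfies a nontrivial polynomial differential equation over the base.

Let $M$ be the left $\mathcal D$-module with generators $\lambda_1,\dots,\lambda_r$ and with the $kd$ relations $L_b^*\lambda=0$. Its symmetric algebra over $\mathbb K$ is a polynomial ring. By the Leibniz rule, the $\partial_l$ extend to commuting derivations of this ring and of its fraction field $\mathbb K'$. The module $M$ embeds in $\mathbb K'$, and $\mathbb K'$ is differentially generated over $\mathbb R$ by $b$ and $\lambda$.

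Let $\mathbb F\subset\mathbb K'$ be the differential field generated over $\mathbb R$ by $\lambda$. Let $\rho$ be the rank of the $r\times d$ matrix $(\partial_l\lambda_j)$. The relations express $\rho$ entries of each column $b_x$ as $\mathbb F$-linear combinations of the other entries. Therefore
$$\operatorname{dtd}(\mathbb K'/\mathbb F)\le k(r-\rho).$$

We always have $\operatorname{dtd}(\mathbb F/\mathbb R)\le r$. If $\rho<d$, this bound improves to $\rho$. To see this, choose a nonzero $\rho\times\rho$ minor, say in the rows $1,\dots,\rho$; the empty minor is $1$. For $j>\rho$, border it with row $j$ and an unused column. The bordered minor vanishes. This is a nontrivial linear differential equation for $\lambda_j$ over the differential field generated by $\lambda_1,\dots,\lambda_\rho$.

Since $\operatorname{dtd}(\mathbb K/\mathbb R)=rk$, additivity now gives
$$0\le\operatorname{dtd}(\mathbb K'/\mathbb K)\le\begin{cases}-(k-1)\rho,&\rho<d,\\ r-kd,&\rho=d.\end{cases} \tag{7}$$

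If $r<kd$, then (7) forces $\rho=0$. So every $\partial_l\lambda_j$ is zero in $M$. This means that $\nabla=RL_b^*$ for some matrix $R$ over $\mathcal D$, where $\nabla$ acts on each $\lambda_j$. Taking adjoints gives (i) with $Q_b=-R^*$.

If $r\le kd$, then (7) gives $\operatorname{dtd}(\mathbb K'/\mathbb K)=0$. The derivatives of $\lambda_r$ are therefore algebraically dependent over $\mathbb K$. They lie in $M$, and linearly independent elements of $M$ are algebraically independent in the symmetric algebra. So they are linearly dependent, that is, $T'\lambda_r=0$ in $M$ for some nonzero $T'\in\mathcal D$. Hence $(0,\dots,0,T')=R'L_b^*$ for some row $R'$. Taking adjoints gives (ii). ∎

We also use the following published facts. For a closed ball $B$, let $C_B^\infty$ be the space of smooth functions on $\mathbb R^d$ that vanish outside $B$, graded by the $C^s$ norms.

1. The space $C^\infty_B$ is a tame Fréchet space, and so are finite products and tame direct summands of tame spaces. Nonlinear differential operators are smooth tame maps, and so are compositions of smooth tame maps (Hamilton, 1982, Part II).
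2. Let a smooth tame map be defined on an open subset of a tame space, with values in a tame space. If its derivative has a smooth tame family of right inverses, then the map is locally surjective (Hamilton, 1982, Theorem III.1.1.3).
3. Bogovskiĭ's linear operator $\mathcal B$ sends each $g\in C_B^\infty$ with $\int g=0$ to a vector field in $(C_B^\infty)^d$ with $\operatorname{div}\mathcal Bg=g$. It is bounded in every Sobolev norm $H^s$ (Costabel and McIntosh, 2010), and hence is tame by the Sobolev embedding.

*Step 1: choice of the ball.* Apply Lemma 1(i) to the first $n$ rows of an array with $n+1$ rows, and Lemma 1(ii) to the whole array. This is allowed because $n<kd$. Let $\Delta$ be the product of all denominators in $Q_b$, $S_b$ and $T_b$ and of the numerator of one nonzero coefficient of $T_b$. It is a nonzero polynomial in the derivatives of $b$ up to some order $N_0$. The identities of Lemma 1 remain valid when a smooth array is substituted for $b$, wherever $\Delta\ne0$.

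For the tilted model and $x=1,\dots,k$, put
$$b_x^j=a_x^j\quad(j\le n),\qquad b_x^{n+1}=q_x^{(1,0)} .$$
A tilt adds $\ell^i_x-\ell^i_0$ to the log-odds $\log(\sigma_x^i/\sigma_0^i)$. For $N\ge N_0$, the map from $\eta$ to the $N_0$-jet of $(q_x^i)_{x\ge1,i}$ at the origin is therefore a submersion. The entries of $b_x$ are independent linear functions of $q_x$, so the same holds for the jet of $b$. Hence $\Delta\neq0$ at the origin for almost every $\eta$. Fix such an $\eta$ and a closed ball $B$ on which $\Delta\ne0$.

*Step 2: the nonlinear map.* Choose $\omega\in C_B^\infty$ such that $\gamma=T_b\omega$ is not identically zero. For $v\in(C_B^\infty)^{kd}$ near zero, the maps $h_x=\mathrm{id}+v_x$ are diffeomorphisms of $\mathbb R^d$. Put $b^v_x=h_x^*b_x$ and
$$\delta^j(v)=\sum_{x=1}^k\big(h_x^*b_x^j-b_x^j\big),\qquad \mathcal P(v)=\Big(\delta^1(v),\dots,\delta^n(v),\int\gamma\,\delta^{n+1}(v)\Big).$$
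Each $\delta^j(v)$ lies in the space $\mathcal Z$ of functions in $C_B^\infty$ with zero integral, which is a tame direct summand of $C^\infty_B$. Thus $\mathcal P$ is a smooth tame map into $\mathcal Z^n\times\mathbb R$, and $\mathcal P(0)=0$.

We restrict $v$ to a neighborhood of zero on which $\Delta(b^v)\ne0$ throughout $B$ and $\int\gamma\,T_{b^v}\omega>0$. Both conditions are open, and both hold at $v=0$.

*Step 3: the right inverse.* Write a variation of $v_x$ as $(Dh_x)V_x$. The corresponding variation of $h_x^*b_x^j$ is $\operatorname{div}((h_x^*b_x^j)V_x)$. So the derivative of $\mathcal P$ at $v$ is
$$V\longmapsto\Big((L_{b^v}V)^1,\dots,(L_{b^v}V)^n,\ \tau_v(V)\Big),\qquad \tau_v(V)=\int\gamma\,(L_{b^v}V)^{n+1}.$$
Given $(g,t)\in\mathcal Z^n\times\mathbb R$, put
$$V'=Q_{b^v}(\mathcal Bg^1,\dots,\mathcal Bg^n),\qquad V=V'+\frac{t-\tau_v(V')}{\int\gamma\,T_{b^v}\omega}\,S_{b^v}\omega .$$
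These fields lie in $(C_B^\infty)^{kd}$, and by Lemma 1 the derivative sends $V$ to $(g,t)$. The formula is composed of differential operators, the operator $\mathcal B$, integrals and division by a nonvanishing scalar. It therefore gives a smooth tame family of right inverses.

*Step 4: conclusion.* By local surjectivity, $\mathcal P(v)=(0,t)$ for some $v$ and some $t\ne0$. The first $n$ equations are (2). The last gives $\delta^{n+1}(v)\neq0$, so the $h_x$ are not all the identity. In the model (4), we have $\tilde f_0=f_0$ and $\tilde\nu_1-\nu_1=\delta^{n+1}(v)\ne0$. The untreated outcome thus has a different law in the first domain. ∎

### Proof of Theorem 2(c)

Let $\phi(e)=(e_1^2+e_2^2,e_3,\dots,e_d)\in\mathbb R^{d-1}$, and let $B$ be the closed ball of radius $2$ about the origin. Choose a model in which $a_1=\epsilon\,(1,\phi)$ on $B$. For small $\epsilon>0$, this is achieved by setting $\sigma_1^{(w,0)}=1/2$ and adding compactly supported functions to obtain the $\sigma_1^{(w,z)}$ with $z\ge1$.

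Fix any degree $N$. For all sufficiently small tilts, $a_1=\rho\,(1,\phi')$ on $B$, where $\rho>0$ and $\phi'$ is $C^1$-close to $\phi$. Let $H$ be the generalized cross product of the $d-1$ gradients of the components of $\phi'$. It is divergence-free and orthogonal to these gradients. Let $\psi$ be a bump function on $\mathbb R^{d-1}$ that has small support and equals one near $(1,0,\dots,0)$. On $B$, put
$$V=\psi(\phi')\,H/\rho .$$

This field is supported near the unit circle of the $(e_1,e_2)$-plane, so it extends by zero to a smooth field on $\mathbb R^d$. It is nonzero on that circle. Each $a_1^jV$ is a function of $\phi'$ times $H$, and is therefore divergence-free. The flow of $V$ thus gives diffeomorphisms $h_1\ne\mathrm{id}$ with $h_1^*a_1=a_1$. So an open set of tilts is not identified. ∎

### Proof of Proposition 4

Since $\Phi_x(f_x(e))=q_x(e)/\|q_x(e)\|_1$, the tuple $(f_0(e_0),\dots,f_k(e_k))$ is balanced exactly when $\sum_xc_xa_x(e_x)=0$ for some positive $c_x$. By (1), this holds when the $e_x$ are all equal.

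For the converse we use a dimension count in the manner of Sontag (2002). Let $\Theta$ be the manifold of triples $\theta=((e_x),(c_x),(\beta_w))$ in which the $e_x$ are not all equal, the $c_x$ are positive and sum to one, and $\beta\in\mathbb R^D$. Then
$$\dim\Theta=(k+1)(d+1)-1+D<n+D=m .$$
Let $\eta^i$ denote the tilt coefficients of environment $i$, and let $\sigma$ denote the tilted probabilities. A balanced tuple that does not come from a single $e$ yields a $\theta\in\Theta$ with
$$F_i(\theta,\eta^i):=\sum_xc_x\nu_w(e_x)\sigma_x^i(e_x)-\beta_w=0\quad\text{for all }i=(w,z).$$

*Claim: for each $\theta$ and $i$, the real-analytic function $F_i(\theta,\cdot)$ is not identically zero.* Suppose that it is. Sending the constant term of $\ell^i_x$ to $+\infty$ gives $c_x\nu_w(e_x)=\beta_w$ for each $x$. Hence $\sum_x\sigma_x^i(e_x)=1$ for every tilt. Choose $e_x\ne e_{x'}$ and an affine $\ell$ with $\ell(e_x)>0>\ell(e_{x'})$. Put $\ell_x^i=t\ell$ and $\ell^i_{x'}=-t\ell$, with the other polynomials zero. As $t\to\infty$, two terms of the sum tend to one. This contradiction proves the claim.

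By analyticity, at each zero of $F_i$ there is a multi-index $\alpha_i$ such that $\partial_{\eta^i}^{\alpha_i}F_i$ vanishes and has nonzero gradient in $\eta^i$. For fixed $(\alpha_i)_i$, these conditions define a submanifold of $\Theta\times\mathbb R^P$ of codimension $m$, because the $F_i$ involve separate blocks $\eta^i$. This submanifold has dimension less than $P$, so its projection to $\mathbb R^P$ is null. There are countably many choices of $(\alpha_i)_i$, which completes the proof. ∎

### Proof of Proposition 5

The inverses of the mechanisms are jointly measurable by the Lusin–Souslin theorem. Put $T_x=f_0^{-1}\circ\tilde f_0\circ\tilde f_x^{-1}\circ f_x$, so that $T_0=\mathrm{id}$.

The observed laws agree, so $\tilde f_X^{-1}(Y)$ has the law of the competing noise. Hence the law of $T_X(E)$ depends only on the domain, as does the law of $E$. For bounded measurable $g$, the quantity
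$$\mathbb E^i\big[g(T_X(E))-g(E)\big]=\iint\big(g(T_x(e))-g(e)\big)\,\pi(dx\mid e)\,s^i(e)\nu_w(e)\,de$$
therefore has zero contrasts.

Let $\Lambda=a/|a|$. Take $g=\Lambda^j$ in contrast $j$ and sum over $j$. This gives
$$\iint\big(\Lambda(T_x(e))\cdot\Lambda(e)-1\big)\,|a(e)|\,\pi(dx\mid e)\,de=0 .$$
Both vectors have unit length and $|a|>0$. So $\Lambda(T_x(e))=\Lambda(e)$ for almost every $(e,x)$ under $\pi(dx\mid e)\,de$. Since $\Lambda$ is injective, $T_X(E)=E$ almost surely in every environment. Applying $f_0$ gives the statement. ∎
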